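# PET-RL: Regret optimal learning of communicating Markov decision processes under the weakest tail assumption

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regret minimization in an unknown finite Markov decision process (MDP) with average rewards, when rewards are bounded from above only. For ergodic MDPs with light-tailed rewards, `IMED-RL` has regret at most $K(\mathbf M)\log T+O((\log T)^{10/11})$, where $K(\mathbf M)$ is the optimal constant. For communicating MDPs, regret $K(\mathbf M)\log T+o(\log T)$ is known for bounded rewards. We determine how far the remainder and the tail assumption can be improved.

Given any $f(T)=o(\log T)$, our algorithm `PET-RL` has regret at most $K(\mathbf M)\log T-f(T)$, for all large $T$, on every communicating MDP with $K(\mathbf M)>0$. When $K(\mathbf M)=0$, its regret is $O(\log^*T)$, which is best possible, and it is $O(1)$ in the ergodic case. The rewards only need one finite superlinear moment, however weak, and no bound on this moment is required.

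This condition is also necessary. On every tail class that violates it, including the class of all finite-mean laws, no algorithm attains $K(\mathbf M)$ on all communicating MDPs, and no remainder bound holds on all ergodic MDPs.

**Keywords:** Reinforcement learning, Markov decision process, average reward, heavy tails, lower bound

## 1. Introduction

A learner controls a finite MDP $\mathbf M=(\mathcal S,\mathcal A,\mathbf p,\mathbf r)$ along one trajectory, from a fixed state $s_1$. Let $\mathcal X$ be the set of state-action pairs $x=(s,a)$, and put $S=|\mathcal S|$ and $X=|\mathcal X|$. Playing $x_t=(s_t,a_t)$ produces a reward $r_t\sim\mathbf r(x_t)$ with mean $\mathbf m(x_t)$ and, independently, a state $s_{t+1}\sim\mathbf p(x_t)$. The number of plays of $x$ up to time $T$ is $N_x(T)$.

**Assumption 1 (Communicating MDP).** *Every state can be reached from every other state under some policy.*

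The MDP is called *ergodic* if this holds under every policy.

**Assumption 2 (Semi-bounded rewards).** *For each $x$, the learner knows a Borel set $\mathcal R_x\subseteq\mathbb R$ that carries $\mathbf r(x)$ and has a largest element $m_{\max}(x)$. It also knows a set $\mathcal S_x\subseteq\mathcal S$ that carries $\mathbf p(x)$.*

This covers Bernoulli, multinomial, bounded and half-line rewards, with known or unknown transition supports.

**Tails.** The *deficit* of a reward $R\sim\mathbf r(x)$ is $C=m_{\max}(x)-R\ge0$. Its law is $\nu_x$ and its mean is $c_x$. For a law $\nu$ on $[0,\infty)$, let $e_\nu(u)=\int_{[u,\infty)}c\,d\nu(c)$.

A *tail class* is a nonempty set $\mathcal G$ of finite-mean laws on $[0,\infty)$ such that $\nu'\in\mathcal G$ whenever $e_{\nu'}=O(e_\nu)$ at infinity for some $\nu\in\mathcal G$. The bounded laws, the light-tailed laws, the finite-variance laws and the finite-mean laws each form a tail class. Every tail class contains the bounded laws. We write $\mathfrak M(\mathcal G)$ for the MDPs that satisfy Assumptions 1 and 2 and have every $\nu_x$ in $\mathcal G$.

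**Assumption 3 (One superlinear moment).** *There is a nondecreasing unbounded function $\omega:[0,\infty)\to[1,\infty)$ such that $\int c\,\omega(c)\,d\nu(c)<\infty$ for every $\nu\in\mathcal G$.*

The function $\omega$ may grow arbitrarily slowly, and the integral need not be bounded over $\mathcal G$.

**Definition 1 (Regret).** *With $g^\star$ the optimal gain of $\mathbf M$, the regret is $\mathcal R(\mathbf M,T)=Tg^\star-\mathbb E\sum_{t\le T}r_t$. A learner is consistent on $\mathbf M$ if $\mathcal R(\mathbf M,T)\le o(T^\alpha)$ for every $\alpha>0$.*

**Related work.** Burnetas and Katehakis (1997) found the optimal constant for ergodic MDPs. Pesquerel and Maillard (2022, Theorem 6) attain it with `IMED-RL` for light-tailed semi-bounded rewards. Their remainder is $O((\log T)^{10/11})$, and they indicate $O(1)$ for bounded rewards. Boone and Maillard (2025) found the constant for communicating MDPs. Boone (2025) attains it for rewards in $[0,1]$, with remainder $o(\log T)$.

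For bounded bandits, negative remainders of order $\log\log T$ are known (Honda and Takemura, 2015; Garivier et al., 2022). This order is optimal among strategies with a guarantee that is uniform over instances (Garivier et al., 2019). Agrawal et al. (2021) treat heavy-tailed bandits under a known moment bound. Ramdas (2026) characterizes the bandit models in which the optimal constant is attainable, using tests that are valid only pointwise, and gives a model in which it is not.

**Outline and contribution.** Section 2 gives the lower bound in our setting, and Section 3 defines `PET-RL`. Section 4 states the main result, Theorem 7. It improves the `IMED-RL` guarantee in three ways: communication replaces ergodicity, Assumption 3 replaces light tails, and the remainder becomes any prescribed negative $o(\log T)$ term. Section 5 shows that Assumption 3 is necessary and that the remainders cannot be improved. Proofs are in the appendices.

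## 2. Regret lower bound

This section does not use Assumption 3.

**Characterizing optimal policies.** A *parameter* $\theta=(v_x,q_x)_{x\in\mathcal X}$ lists mean deficits and transition laws. The parameter of $\mathbf M$ is $\theta^{\mathbf M}=(c_x,\mathbf p(x))_x$. Let $\mathrm{Inv}(q)$ be the cone of $\mu\in\mathbb R_+^{\mathcal X}$ such that $\sum_a\mu_{s,a}=\sum_x\mu_xq_x(s)$ for all $s$. With $|\mu|=\sum_x\mu_x$, define

$$G(\theta)=\max\Big\{\sum_x\mu_x\,(m_{\max}(x)-v_x):\ \mu\in\mathrm{Inv}(q),\ |\mu|=1\Big\}.\tag{1}$$

A *class* is a set of pairs, at most one per state, that makes its states a closed irreducible chain. We use the following standard facts (Puterman, 1994, Chapters 8 and 9).

- The vertices in (1) are the stationary laws of the classes.
- If $\theta$ is communicating, then $G(\theta)$ is its optimal gain, and some $b$ solves $G(\theta)+b(s)=\max_a\{m_{\max}(s,a)-v_{s,a}+q_{s,a}b\}$.

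Following a fastest route between two states shows that the span $\mathrm{sp}(b)$ is at most the diameter times the range of the mean rewards. Moreover, for communicating $\theta$ and any $\theta'$,

$$|G(\theta')-G(\theta)|\le\max_x\big\{|v'_x-v_x|+\mathrm{sp}(b)\,\|q'_x-q_x\|_1\big\}.\tag{2}$$

To bound $G(\theta')$ from above, integrate the equation for $b$ against an optimal measure of $\theta'$. To bound it from below, use a $q'$-invariant law carried by the maximizing actions.

Let $\mathcal Y^\star$ be the family of classes of $\mathbf M$ with gain $g^\star$, and let $\mathcal X^\star$ be their union.

**Lemma 2 (Regret decomposition).** *There is $h\in\mathbb R^{\mathcal S}$ such that the gaps $\Delta_x=g^\star+h(s)-\mathbf m(x)-\mathbf p(x)h$ are nonnegative and vanish exactly on $\mathcal X^\star$. Furthermore,*

$$\mathcal R(\mathbf M,T)=\sum_x\Delta_x\,\mathbb EN_x(T)+O(1),$$

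*and $\sum_x\mu_x\Delta_x=\sum_x\mu_x(g^\star-\mathbf m(x))$ for every $\mu\in\mathrm{Inv}(\mathbf p)$.*

*Proof.* A solvable linear program has a strictly complementary primal-dual pair (Goldman and Tucker, 1956). Applied to (1), this gives $h$. Both identities follow by telescoping $h$. ∎

**Lower bound.** Write $\mathrm{KL}_x(\mathbf M^\dagger)=\mathrm{KL}(\mathbf r(x)\otimes\mathbf p(x),\mathbf r^\dagger(x)\otimes\mathbf p^\dagger(x))$. An MDP $\mathbf M^\dagger\in\mathfrak M(\mathcal G)$ is *confusing* if all these divergences are finite, it equals $\mathbf M$ on $\mathcal X^\star$, and its optimal gain exceeds $g^\star$.

**Definition 3 (Regret constant; Boone and Maillard, 2025).**

$$K(\mathbf M)=\inf\Big\{\sum_x\mu_x\Delta_x:\ \mu\in\mathrm{Inv}(\mathbf p),\ \sum_x\mu_x\mathrm{KL}_x(\mathbf M^\dagger)\ge1\text{ for all confusing }\mathbf M^\dagger\Big\}.\tag{3}$$

**Proposition 4.** *The infimum in (3) is finite and attained. It is positive if a confusing MDP exists. If $\mathbf M$ is ergodic, then $K(\mathbf M)=\sum_{x\notin\mathcal X^\star}\Delta_x/\underline{\mathbf K}_x$. Here $\underline{\mathbf K}_x$ is the infimum of $\mathrm{KL}_x$ over admissible laws at $x$ with $\mathbf m^\dagger(x)+\mathbf p^\dagger(x)h>g^\star+h(s)$.*

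On ergodic MDPs, $K(\mathbf M)$ is therefore the constant of the `IMED-RL` theorem.

**Theorem 5 (Regret lower bound).** *A learner that is consistent on $\mathbf M$ and on a confusing $\mathbf M^\dagger$ satisfies*

$$\liminf_{T\to\infty}\frac1{\log T}\sum_x\mathbb E_{\mathbf M}[N_x(T)]\,\mathrm{KL}_x(\mathbf M^\dagger)\ge1.\tag{4}$$

*If it is consistent on all of $\mathfrak M(\mathcal G)$, then $\liminf_T\mathcal R(\mathbf M,T)/\log T\ge K(\mathbf M)$.*

This is the bound of Boone and Maillard (2025). Appendix A includes a proof for our reward classes.

## 3. The PET-RL Algorithm

The name stands for Pilot, Explore, Test. Estimating the optimal allocation, playing it, and confirming the outcome by a test is a scheme that goes back to Graves and Lai (1997); see also Lattimore and Szepesvári (2017). The need to sample every optimal class was identified by Boone and Maillard (2025).

**Tuning.** The inputs are $\omega$ and a function $f\ge1$ with $f(T)=o(\log T)$. The algorithm runs in phases $k=1,2,\dots$ Put $k(T)=\lfloor\sqrt{\log T}\rfloor+1$ and

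$$n_k=k^{2S+8},\qquad\delta_k=k^{-1/10}+1/\omega(k^{1/10}),\qquad\xi_k=\sqrt{\delta_k}.$$

Choose a nondecreasing sequence $\tau_k\ge5$ that tends to infinity so slowly that, for all large $k$,

$$\eta_k:=\frac1{\tau_k\sqrt{\omega(\tau_k)}}\ \ge\ \max\Big\{\delta_k^{1/3},\ \frac1{\log k},\ \sup_{T:\,k(T)\ge k}\sqrt{\frac{f(T)}{\log T}}\Big\}.\tag{5}$$

This is possible because the right side tends to zero.

**Empirical quantities.** For $v>0$, let

$$\psi(\nu,v)=\sup_{0\le\lambda<1}\mathbb E_{C\sim\nu}\log(1-\lambda+\lambda C/v),\qquad d_x(\theta)=\psi(\nu_x,v_x)+\mathrm{KL}(\mathbf p(x),q_x).$$

The function $\psi$ is the dual form of the divergence of Honda and Takemura (2015). In phase $k$, a sample of pair $x$ defines:

- the empirical transition law $\hat p_x$;
- the average $\hat c_x$ of the truncated deficits $C\wedge k^{1/10}$;
- the empirical law $\hat\nu_x$ of the truncated deficits $C\wedge\tau_k$;
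- the divergence $\hat d_x(\theta)=\psi(\hat\nu_x,v_x)+\mathrm{KL}(\hat p_x,q_x)$.

Given estimates $(\hat c_x,\hat p_x)$ on a set $W\subseteq\mathcal X$, consider the classes of the estimated model that lie in $W$. Then $\mathrm{Best}(W)$ is the family of those whose estimated gain is within $\xi_k$ of the largest.

The algorithm stores a *leader* $\mathcal Y$, which is its guess of $\mathcal Y^\star$. The first leader has one member, the set of pairs of an arbitrary deterministic policy. We write $Z$ for the union of the members of $\mathcal Y$. For $Y\in\mathcal Y$, the policy $\pi_Y$ plays the action of $Y$ in the states of $Y$, and a uniform action elsewhere. The *skeleton estimates* are those computed from the first $n_k$ samples of each pair of $Z$.

**Definition 6 (Alternatives).** *Let $\hat\gamma$ be the largest gain of a class in $Z$ under the skeleton estimates. The set $\mathrm{Alt}$ consists of the parameters $\theta$ such that:*

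- *$\theta$ equals the skeleton estimates on $Z$;*
- *for $x\notin Z$, $v_x\in[1/k,k]$ and $q_x$ is a law on $\mathcal S_x$ with all entries at least $1/k$;*
- *$G(\theta)>\hat\gamma+\xi_k$.*

**Algorithm 1** `PET-RL`, phase $k$

1. **Top up.** For each $Y\in\mathcal Y$ in turn, if a pair of $Y$ has fewer than $n_k$ samples, run $\pi_Y$ for $4^k$ steps.
2. **Check.** If a pair of $Z$ has fewer than $n_k$ samples, or the skeleton estimates give $\mathrm{Best}(Z)\ne\mathcal Y$, go to 6. Otherwise, if $\mathrm{Alt}=\emptyset$, go to 7.
3. **Pilot.** Play uniformly until each pair has $\lceil\sqrt k\rceil$ new samples. The first $\lceil\sqrt k\rceil$ of them give estimates $\tilde c,\tilde p,\tilde d$. If these give $\mathrm{Best}(\mathcal X)\ne\mathcal Y$, go to 6.
4. **Explore.** Minimize $\tilde J(\mu)=\sum_x\mu_x(\hat\gamma-m_{\max}(x)+\tilde c_x)$ subject to
$$\mu\in\mathrm{Inv}(\tilde p),\qquad\eta_k^2\le\mu_x\le1/\eta_k,\qquad\inf_{\theta\in\mathrm{Alt}}\sum_{x\notin Z}\mu_x\tilde d_x(\theta)\ge1.\tag{6}$$
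If (6) is infeasible, go to 6. Otherwise let $\hat\mu$ be the lexicographically first minimizer. Run the policy $\pi(a|s)\propto\hat\mu_{s,a}$ for $t_k=\lceil2k(1-3\eta_k)|\hat\mu|\rceil$ steps.
5. **Test.** Let $\ell_x$ be the number of samples of $x$ collected in Step 4, and compute $\hat d_x$ from them alone. Go to 7 if
$$\inf_{\theta\in\mathrm{Alt}}\sum_{x\notin Z}\ell_x\hat d_x(\theta)\ge2k(1-4\eta_k).\tag{7}$$
6. **Reset.** Play uniformly until every pair has $n_k$ samples. Replace $\mathcal Y$ by $\mathrm{Best}(\mathcal X)$, computed from the first $n_k$ samples of each pair.
7. **Exploit.** Run $\pi_Y$ for $\lceil e^{k^2}\rceil$ steps, where $Y$ is the first member of $\mathcal Y$ in a fixed order.

**The threshold.** The logarithm of time grows by about $2k$ in phase $k$, so the usual threshold in (7) would be $2k$. Ours is smaller. If the leader is wrong, the true MDP beats it by a fixed margin. This margin raises the error exponent of the test by a relative amount of order $1/\tau_k$, which exceeds $\eta_k$. Truncating at $\tau_k$ loses only $O(1/(\tau_k\omega(\tau_k)))$ of divergence per sample. Assumption 3 lets us place $\eta_k$ strictly between these two scales.

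## 4. Regret of PET-RL

Let $\log^*T$ be the number of logarithms needed to bring $T$ down to at most one.

**Theorem 7 (Regret upper bound for communicating MDPs).** *Let $\mathcal G$ be a tail class satisfying Assumption 3, and let $1\le f(T)=o(\log T)$. For every $\mathbf M\in\mathfrak M(\mathcal G)$, `PET-RL` satisfies the following.*

*(i) If $K(\mathbf M)>0$, there is $T_0(\mathbf M)$ such that*
$$\mathcal R(\mathbf M,T)\le K(\mathbf M)\log T-f(T)\qquad\text{for all }T\ge T_0(\mathbf M).$$

*(ii) If $K(\mathbf M)=0$, then $\mathcal R(\mathbf M,T)=O(\log^*T)$. If $\mathbf M$ is also ergodic, then $\mathcal R(\mathbf M,T)=O(1)$.*

The algorithm does not know $T$, and optimal policies need not be unique. For light-tailed rewards, take $\omega(u)=1+u$. The remainder $+O((\log T)^{10/11})$ of `IMED-RL` can then be replaced by, for example, $-\log T/\log\log\log T$.

As in the `IMED-RL` theorem, the bound is for each fixed MDP, and we claim no uniform control of $T_0(\mathbf M)$. The saving is akin to Hodges' superefficiency (Le Cam, 1953), although it holds at every instance with $K(\mathbf M)>0$. It does not conflict with lower bounds that assume a uniform guarantee.

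**Sketch of proof.** With the correct leader, phase $k$ costs at most $2k(1-2\eta_k)K(\mathbf M)+O(\sqrt k)$, and resets are rare. This is the *exploration term*. A wrong leader survives phase $k$ with probability at most about $e^{-2k}$. Each test uses new samples, so these probabilities multiply to $O(e^{-k^2-k})$, which pays for the exploitation step. This *wrong leader term* is therefore bounded. Appendix B gives the full proof.

## 5. Optimality of the result

By Theorem 5, $f$ cannot be replaced by a positive multiple of $\log T$. The next two results concern the tail assumption and the iterated logarithm. A *problem* is a choice of $\mathcal X$, $(\mathcal R_x)$ and $(\mathcal S_x)$.

**Theorem 8 (Assumption 3 is necessary).** *Let $\mathcal G$ be a tail class that violates Assumption 3.*

*(i) There is a two-state problem in which no learner satisfies $\limsup_T\mathcal R(\mathbf M,T)/\log T\le K(\mathbf M)$ for all $\mathbf M\in\mathfrak M(\mathcal G)$.*

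*(ii) There is a two-state problem in which, for every $1\le f(T)=o(\log T)$, no learner satisfies $\mathcal R(\mathbf M,T)\le K(\mathbf M)\log T+O(f(T))$ for all ergodic $\mathbf M\in\mathfrak M(\mathcal G)$. The constant in $O(\cdot)$ may depend on $\mathbf M$.*

Theorems 7 and 8 give a dichotomy for tail classes. Either every negative $o(\log T)$ remainder is attainable, or even the leading constant is not. The class of all finite-mean laws is of the second kind. Indeed, given $\omega$, take increasing $u_j\ge1$ with $\omega(u_j)\ge2^j$, and put mass $2^{-j}/u_j$ at $u_j$ for $j\ge1$ and the rest at zero. This law has mean one and an infinite $\omega$-moment.

**Proposition 9.** *There is a two-state MDP with rewards in $\{0,1\}$ and $K(\mathbf M)=0$ on which every learner that is consistent on $\mathfrak M(\mathcal G)$ has regret $\Omega(\log^*T)$.*

Both results are proved in Appendix C.

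## 6. Conclusion

For semi-bounded rewards, one superlinear moment is exactly what regret optimal learning of communicating MDPs requires. Under this condition, every negative $o(\log T)$ remainder is attainable wherever $K(\mathbf M)>0$.

These results concern what is statistically possible. Unlike `IMED-RL`, `PET-RL` enumerates classes and optimizes over a nonconvex set, and we do not claim that it is practical. Reward families defined by constraints other than supports and tails are not covered.

## Appendix A. Technical results

The first lemma is the duality of Honda and Takemura (2015), with a note on the tail of the minimizer.

**Lemma 10 (Duality).** *Let $\nu$ have finite mean and let $v>0$. There is a law $\nu^\dagger\ll\nu+\delta_0$ with mean at most $v$ such that $\nu^\dagger\le\nu$ on $(v,\infty)$ and $\mathrm{KL}(\nu,\nu^\dagger)\le\psi(\nu,v)<\infty$. The function $v\mapsto\psi(\nu,v)$ is convex and nonincreasing.*

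*Proof.* Put $W=C/v$, $w_\lambda=1/(1-\lambda+\lambda W)$ and $\phi(\lambda)=-\mathbb E\log w_\lambda$. By Jensen's inequality, $\phi\le\log\max(1,\mathbb EW)$. The function $\phi$ is continuously differentiable on $[0,1)$, with

$$\mathbb Ew_\lambda=1-\lambda\phi'(\lambda),\qquad\mathbb E[Ww_\lambda]=1+(1-\lambda)\phi'(\lambda).$$

If $\phi'(0)\le0$, take $\nu^\dagger=\nu$. If $\phi'(\lambda)=0$ for some $\lambda$, take $\nu^\dagger=w_\lambda\nu$, whose divergence is $\phi(\lambda)$.

Otherwise $\phi'>0$ throughout, and Fatou's lemma gives $\mathbb E[1/W]\le1$. Take $\nu^\dagger=W^{-1}\nu+(1-\mathbb E[1/W])\delta_0$. Its mean is $v$ and its divergence is $\mathbb E\log W$. This is at most $\psi(\nu,v)$ because $\phi(\lambda)\ge\lambda\mathbb E\log W$.

Finally, $\log(1-\lambda+\lambda c/v)$ is nonincreasing in $v$. Its second derivative is $v^{-2}-(v+\lambda c/(1-\lambda))^{-2}\ge0$. ∎

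**Proof of Proposition 4.** Let $\mathbf M^\dagger$ be confusing. By (1), some pair satisfies

$$\mathbf m^\dagger(x)+\mathbf p^\dagger(x)h>g^\star+h(s),\tag{8}$$

and this pair is not in $\mathcal X^\star$. Choose $u$ such that $e_{\nu_x}(u)\le\Delta_x/2$ for all $x\notin\mathcal X^\star$. If $\mathrm{TV}_x$ is the total variation distance between the two models at $x$, then (8) gives $(u+\mathrm{sp}(h))\mathrm{TV}_x\ge\Delta_x/2$. By Pinsker's inequality, $\max_x\mathrm{KL}_x(\mathbf M^\dagger)$ is bounded away from zero. A large multiple of the stationary law of the uniform policy is therefore feasible in (3).

Problem (3) only involves the coordinates outside $\mathcal X^\star$. The projection of $\mathrm{Inv}(\mathbf p)$ on these coordinates is polyhedral, hence closed, and their gaps are positive. So the minimum is attained, and it is positive as soon as there is one constraint.

Now let $\mathbf M$ be ergodic. Every nonnegative vector outside $\mathcal X^\star$ extends to an invariant measure: play $x=(s,a)$, follow an optimal class until the return to $s$, and take expected counts. By policy improvement, changing a single pair $x\notin\mathcal X^\star$ at finite divergence so that (8) holds gives a confusing MDP. Conversely, every confusing MDP satisfies (8) at some pair. The constraints thus reduce to $\mu_x\ge1/\underline{\mathbf K}_x$. ∎

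**Proof of Theorem 5.** Let $g^\dagger,h^\dagger,\Delta^\dagger$ refer to $\mathbf M^\dagger$. Put $\beta=g^\dagger-g^\star>0$ and $u=h^\dagger-h$. On $\mathcal X^\star$ we have $\Delta^\dagger_x=\beta+u(s)-\mathbf p^\dagger(x)u$. Hence, for some $B>0$ and all $x$,

$$\Delta_x^\dagger\ge\beta+u(s)-\mathbf p^\dagger(x)u-B\,\mathbb 1\{x\notin\mathcal X^\star\}.$$

Let $E$ be the event that at most $\beta T/(4B)$ of the first $T$ plays lie outside $\mathcal X^\star$. Consistency on $\mathbf M$ gives $\mathbb P_{\mathbf M}(E)\to1$.

Under $\mathbf M^\dagger$, Azuma's inequality shows that $E$ implies $\sum_{t\le T}\Delta^\dagger_{x_t}\ge\beta T/2$, outside an exponentially unlikely event. By Markov's inequality, $\mathbb P_{\mathbf M^\dagger}(E)\le T^{-1+o(1)}$. The chain rule and data processing give

$$\sum_x\mathbb E_{\mathbf M}[N_x(T)]\,\mathrm{KL}_x(\mathbf M^\dagger)\ge\mathbb P_{\mathbf M}(E)\log\frac1{\mathbb P_{\mathbf M^\dagger}(E)}-\log2,$$

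which proves (4).

After time $T$, play uniformly until the state is $s_1$. The expected counts then form an invariant measure $\mu^T=\mathbb EN(T)+O(1)$. If the lower limit of $\mathcal R/\log T$ is finite, take a subsequence that attains it and along which $\mu^T/\log T$ converges outside $\mathcal X^\star$. The limit lies in the closed projected cone, and it is feasible by (4). ∎

## Appendix B. Proof of Theorem 7

Fix $\mathbf M$. All constants, $o(\cdot)$ terms and thresholds for "large $k$" are deterministic, and may depend on $\mathbf M$ and the tuning. A sequence is *negligible* if it is $O(k^{-a})$ for every $a$. The *cost* of a step is the sum of the gaps of the pairs it plays.

Given the history at the start of a step, we may represent the future outcomes as independent i.i.d. sequences, one per pair. Under uniform play, any given pair is played within $S$ steps with probability bounded below. So Steps 3 and 6 have conditional expected lengths $O(\sqrt k)$ and $O(n_k)$. By (5) and (6), $t_k=O(k\log k)$. In particular, any fixed number of phases has finite expected cost.

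### B.1 Estimation

A sample is *$\varepsilon$-accurate* if its empirical transition law and the empirical distribution function of its deficits are within $\varepsilon$ of the truth in sup norm. By the Hoeffding and Dvoretzky–Kiefer–Wolfowitz inequalities, a sample of size $n$ fails this with probability at most $2(S+1)e^{-2n\varepsilon^2}$.

The skeleton is called *accurate* if its samples are $k^{-S-2}$-accurate. The pilot is called *accurate* if its samples are $k^{-1/5}$-accurate, which fails with negligible probability. Let $A_k$ be the event that the first $n_k$ outcomes of every pair are $k^{-S-2}$-accurate. Then $\mathbb P(A_k^c)\le e^{-k^3}$ for large $k$.

By the Markov chain tree theorem, the stationary weights of an irreducible chain are proportional to sums of products of at most $S-1$ transition probabilities. This has the following consequence.

> **(P)** If the transition probabilities of an irreducible chain are multiplied by factors $1+O(\varepsilon)$, so are its stationary probabilities, uniformly over chains with at most $S$ states.

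**Lemma 11.** *For large $k$, $k^{-1/5}$-accurate samples have the following properties.*

*(a) $\hat c_x=c_x+O(\delta_k)$. The family $\mathrm{Best}(W)$ consists exactly of the classes of $\mathbf M$ that have the largest gain among those contained in $W$. Their gains are estimated within $O(\delta_k)$.*

*(b) Uniformly over $v_x\ge1/k$ and $q_x\ge1/k$ on $\mathcal S_x$, we have $\hat d_x(\theta)\ge d_x(\theta)-o(\eta_k)$. The values of $\hat d_x(\theta)$ given by two such samples differ by $O(k^{-1/5}\log k)$.*

*Proof.* Assumption 3 gives $e_{\nu_x}(u)=O(1/\omega(u))$.

(a) We have $|\hat c_x-c_x|\le k^{1/10}k^{-1/5}+e_{\nu_x}(k^{1/10})=O(\delta_k)$. For large $k$ the estimated supports are correct, so the estimated classes are the true ones. By (P), their gains have error $O(\delta_k)$. The claim follows because $\delta_k=o(\xi_k)$ and $\xi_k\to0$.

(b) Let $d_x^\tau$ be $d_x$ computed with the law of $C\wedge\tau_k$. For $C\ge\tau_k$, truncation lowers $\log(1-\lambda+\lambda C/v)$ by at most $\log(C/\tau_k)\le C/\tau_k$. Thus

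$$0\le d_x-d_x^\tau\le e_{\nu_x}(\tau_k)/\tau_k=O\big(\eta_k/\sqrt{\omega(\tau_k)}\big)=o(\eta_k).$$

It remains to show that $|\hat d_x-d_x^\tau|=O(k^{-1/5}\log k)$. For the transition part, this follows from $|\log q_x(s)|\le\log k$.

For the reward part, note that $\tau_k\le\log k$ by (5). By concavity in $\lambda$, restricting to $\lambda\le1-1/k$ lowers either supremum by at most $\log(k\tau_k)/k$. For such $\lambda$, the integrand is a monotone function of $C$ with values in $[-\log k,\log(k\tau_k)]$. Integration by parts then bounds the sampling error by $k^{-1/5}\log(k^2\tau_k)$. ∎

A leader is *safe* if $\mathcal Y\subseteq\mathcal Y^\star$. It is *valid* if it consists exactly of the classes of $\mathbf M$ with the largest gain among those contained in $Z$. The leader $\mathcal Y^\star$ is both. For large $k$ and an accurate skeleton, Lemma 11 shows that $\mathrm{Best}(Z)=\mathcal Y$ if and only if $\mathcal Y$ is valid.

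Let $\Theta(Z)$ be the set of parameters that equal $\theta^{\mathbf M}$ on $Z$, have $v_x>0$ and $\mathrm{Supp}(q_x)=\mathcal S_x$ outside $Z$, and satisfy $G(\theta)>g^\star$. By Lemma 10 and the definition of a tail class, each $\theta\in\Theta(\mathcal X^\star)$ yields a confusing MDP with $\mathrm{KL}_x\le d_x(\theta)$ outside $\mathcal X^\star$. So a minimizer $\mu^\star$ of (3) satisfies

$$\sum_{x\notin\mathcal X^\star}\mu_x^\star\,d_x(\theta)\ge1\qquad\text{for all }\theta\in\Theta(\mathcal X^\star).\tag{9}$$

In particular, $K(\mathbf M)=0$ implies $\Theta(\mathcal X^\star)=\emptyset$.

**Lemma 12.** *Let $k$ be large, the leader safe and the skeleton accurate. Replacing the coordinates on $Z$ by their true values maps $\mathrm{Alt}$ into $\Theta(Z)$. Moreover, $\mathrm{Alt}$ is empty if and only if $\Theta(Z)$ is empty.*

*Proof.* Safety gives $\hat\gamma=g^\star+O(\delta_k)$. Let $\theta'$ be the image of $\theta\in\mathrm{Alt}$. Every transition that is possible in $\mathbf M$ has probability at least $1/k$ under $\theta'$. So $\theta'$ is communicating, with diameter at most $Sk^S$ and bias span $O(k^{S+1})$. The skeleton is $k^{-S-2}$-accurate, so (2) applied at $\theta'$ gives

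$$G(\theta')\ge G(\theta)-O(\delta_k)>g^\star+\xi_k-O(\delta_k)>g^\star.$$

Conversely, fix one element in each of the finitely many nonempty sets $\Theta(Z)$. By (2), $G$ is continuous at this element. Replacing its coordinates on $Z$ by the skeleton estimates therefore gives an element of $\mathrm{Alt}$ for large $k$. ∎

### B.2 Exploration term

**Proposition 13.** *Let $K=K(\mathbf M)>0$ and let $k$ be large. Suppose that the leader is $\mathcal Y^\star$ and that the skeleton and pilot are accurate. Then the check in Step 3 succeeds and (6) is feasible. Given the history before Step 4, that step has expected cost at most $2k(1-2\eta_k)K$, and (7) fails with negligible probability.*

*Proof.* Write $\eta=\eta_k$. The claim about Step 3 is Lemma 11(a).

*Feasibility.* A positive invariant measure is determined by its mass and its policy. Keeping both gives a bijection $\mu\mapsto\tilde\mu$ between the positive elements of $\mathrm{Inv}(\mathbf p)$ and those of $\mathrm{Inv}(\tilde p)$. By (P), $\tilde\mu_x=(1+O(k^{-1/5}))\mu_x$. When $|\mu|\le X/\eta$, Lemmas 2 and 11 and (5) give

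$$\Big|\tilde J(\tilde\mu)-\sum_x\mu_x\Delta_x\Big|=O(\delta_k/\eta)=O(\eta^2).\tag{10}$$

Let $\mu^u$ be the invariant measure of the uniform policy whose smallest entry is one. Put $\mu^\circ=(1+\zeta_k)(\mu^\star+2\eta^2\mu^u)$, with $\zeta_k\ge0$ to be chosen. For $\theta\in\mathrm{Alt}$, Lemmas 11(b) and 12 and (9) give

$$\sum_{x\notin Z}\tilde\mu_x^\circ\,\tilde d_x(\theta)\ge(1+\zeta_k)\big(1-O(k^{-1/5})\big)\big(1-o(\eta)\big).$$

Some $\zeta_k=o(\eta)$ makes the right side at least one. The bounds on the entries in (6) also hold for large $k$, so $\tilde\mu^\circ$ is feasible.

Let $\mu\in\mathrm{Inv}(\mathbf p)$ correspond to the minimizer $\hat\mu$. Applying (10) to both $\mu$ and $\mu^\circ$ gives

$$\sum_x\mu_x\Delta_x\le K+o(\eta).\tag{11}$$

*Cost.* The policy of Step 4 gives every action probability at least $\eta^3/X$. Its expected hitting times are therefore at most $L=O(\eta^{-3S})=O((\log k)^{3S})$. The Poisson equation for the indicator of a pair $x$ then has a solution with span at most $L$. Telescoping this solution writes $\ell_x-t_k\mu_x/|\mu|$ as a martingale with increments $O(L)$, plus a term $O(L)$.

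By (11), the expected cost is at most

$$2k(1-3\eta)(K+o(\eta))+O(L)\le2k(1-2\eta)K.$$

*Test.* By Azuma's inequality, $|\ell_x-t_k\mu_x/|\mu||\le k^{2/3}$ for all $x$, except with negligible probability. Since $\hat\mu_x\ge(\log k)^{-2}$, this implies

$$\ell_x\ge2k(1-3\eta)(1-k^{-1/6})\hat\mu_x\ge\sqrt k.$$

A union bound over sample sizes between $\sqrt k$ and $t_k$ shows that the new samples are $k^{-1/5}$-accurate, except with negligible probability. Lemma 11(b) and (6) then give, for every $\theta\in\mathrm{Alt}$,

$$\sum_{x\notin Z}\ell_x\hat d_x(\theta)\ge2k(1-3\eta)(1-k^{-1/6})\big(1-O(k^{-1/5}\log^2k)\big)\ge2k(1-4\eta).\qquad∎$$

### B.3 Wrong leader term

**Proposition 14.** *The probability $u_k$ that the leader is unsafe at the end of phase $k$ is $O(e^{-k^2-k})$.*

*Proof.* Fix $\varepsilon>0$ such that every non-optimal class has gain at most $g^\star-3\varepsilon$. When Step 4 is played, use its samples to define

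$$\Lambda_k=\sum_{x\notin Z}\ell_x\big[\psi(\hat\nu_x,c_x+\varepsilon)+\mathrm{KL}(\hat p_x,\mathbf p(x))\big].$$

Terms with $\ell_x=0$ are zero, and for them we set $\hat p_x=\mathbf p(x)$.

*An unsafe leader survives only if $\Lambda_k$ is large.* Let $k$ be large, and suppose that $A_k$ holds and that the leader is unsafe at the end of the phase. On $A_k$ a reset returns $\mathcal Y^\star$, so there was no reset. The leader was therefore unsafe at the start, and it is valid because it passed Step 2. Hence $\hat\gamma\le g^\star-3\varepsilon+O(\delta_k)$.

Put $\rho=\varepsilon/\tau_k$. Let $\theta$ equal the skeleton estimates on $Z$, and for $x\notin Z$ set

$$v_x=c_x+2\varepsilon,\qquad q_x=\Big(1-\frac Sk\Big)\big((1-\rho)\mathbf p(x)+\rho\hat p_x\big)+\frac Sk\,\mathrm{Unif}(\mathcal S_x).$$

By (2) applied at $\theta^{\mathbf M}$, we have $G(\theta)\ge g^\star-2\varepsilon-o(1)>\hat\gamma+\xi_k$. So $\theta\in\mathrm{Alt}$, and the test (7) must have been run and passed.

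The convex nonincreasing function $\psi(\hat\nu_x,\cdot)$ vanishes at $\tau_k$, and $v_x\ge(1-\rho)(c_x+\varepsilon)+\rho\tau_k$. Together with the convexity of $\mathrm{KL}(\hat p_x,\cdot)$, this gives

$$\hat d_x(\theta)\le(1-\rho)\big[\psi(\hat\nu_x,c_x+\varepsilon)+\mathrm{KL}(\hat p_x,\mathbf p(x))\big]+2S/k.$$

So (7) implies $(1-\rho)\Lambda_k\ge2k(1-4\eta_k)-O(\log k)$. Since $\rho/\eta_k=\varepsilon\sqrt{\omega(\tau_k)}\to\infty$ and $\log k=o(k\eta_k)$, we obtain

$$\Lambda_k\ge2k(1+\eta_k).\tag{12}$$

*Probability of (12).* Consider $n$ i.i.d. outcomes of a pair $x$. The method of types gives $\mathbb Ee^{n\mathrm{KL}(\hat p_x,\mathbf p(x))}\le(n+1)^S$.

For the rewards we use an argument of Cover and Ordentlich (1996). Put $W_i=(C_i\wedge\tau_k)/(c_x+\varepsilon)$, and let $V_j$ be the average of all products of $j$ distinct $W_i$. Then $\mathbb EV_j\le1$ and

$$\prod_{i=1}^n(1-\lambda+\lambda W_i)=\sum_{j=0}^n\binom nj\lambda^j(1-\lambda)^{n-j}V_j\le\sum_{j=0}^nV_j.$$

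Hence $\mathbb Ee^{n\psi(\hat\nu_x,c_x+\varepsilon)}\le n+1$.

Condition on the history before Step 4, and sum over all possible count vectors. By independence, the conditional expectation of $e^{\Lambda_k}$ is at most $(t_k+1)^{X(S+2)}$. For large $k$ this is at most $e^{2k\eta_k}$, so (12) has conditional probability at most $e^{-2k}$.

The leader at the start of the phase is determined by that history. Therefore $u_k\le e^{-2k}u_{k-1}+e^{-k^3}$ for large $k$. Multiplying by $e^{k^2+k}$ gives

$$e^{k^2+k}u_k\le e^{(k-1)^2+(k-1)}u_{k-1}+e^{k^2+k-k^3},$$

and the last terms are summable. ∎

Call a leader *settled* if it is safe and valid, and either $\mathcal Y=\mathcal Y^\star$ or $\Theta(Z)=\emptyset$. A top-up of $Y$ in phase $k$ *succeeds* if it gives each pair of $Y$ at least $2^k$ samples. If $Y$ is a class of $\mathbf M$, then $\pi_Y$ plays any given pair of $Y$ within $2S$ steps with probability bounded below. Such a top-up therefore fails with negligible probability.

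**Lemma 15.** *The probability that the leader is unsettled at the start of phase $k$ is negligible. So is the probability of a reset in phase $k$.*

*Proof.* Take $k$ large. Outside a negligible event, the leader at the start of the phase is safe, its top-ups succeed, $A_k$ holds, and the pilot, if any, is accurate. The phase then ends with a settled leader, as the following cases show.

- If there is a reset, it returns $\mathcal Y^\star$.
- If Step 2 jumps to Step 7, the leader is valid, and $\Theta(Z)=\emptyset$ by Lemma 12.
- If the leader passes Step 3, it equals $\mathcal Y^\star$ by Lemma 11(a).

This proves the first claim.

On the same event, a leader that is settled at the start passes the check in Step 2, because $2^k\ge n_k$. If $\Theta(Z)=\emptyset$, the algorithm then moves to Step 7. Otherwise the leader is $\mathcal Y^\star$ and $K(\mathbf M)>0$, so Proposition 13 applies. ∎

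### B.4 Regret upper bound

Phase $k(T)$ alone lasts more than $T$ steps, and costs are nonnegative. By Lemma 2, it suffices to bound the expected cost of phases $1,\dots,k(T)$.

Three kinds of steps have finite total expected cost over all phases.

- Top-ups and exploitation with an unsafe leader cost $O\big(\sum_k(4^ku_{k-1}+e^{k^2}u_k)\big)=O(1)$, by Proposition 14.
- Resets have negligible probability and conditional expected length $O(n_k)$.
- Steps 3 and 4 have conditional expected length $O(k\log k)$. It is negligibly likely that they start with an unsettled leader or an inaccurate skeleton, or that Step 4 starts with an inaccurate pilot.

By Lemma 12, every other occurrence of Steps 3 and 4 has $\mathcal Y=\mathcal Y^\star$ and $\Theta(\mathcal X^\star)\ne\emptyset$.

A run of $\pi_Y$ with $Y\in\mathcal Y^\star$ has a cost only until it reaches the states of $Y$. Its conditional expected cost is thus $O(1)$, and it is zero if the run starts in a state of $Y$.

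*Case $K=K(\mathbf M)>0$.* The sequence $\eta_k$ is nonincreasing, so Proposition 13 gives

$$\begin{aligned}\mathcal R(\mathbf M,T)&\le\sum_{k\le k(T)}\big[2k(1-2\eta_k)K+O(\sqrt k)\big]+O(1)\\&\le K\log T-2K\eta_{k(T)}\log T+O\big((\log T)^{3/4}\big).\end{aligned}$$

By (5), both $(\log T)^{3/4}$ and $f(T)$ are $o(\eta_{k(T)}\log T)$. This proves (i).

*Case $K(\mathbf M)=0$.* Now $\Theta(\mathcal X^\star)=\emptyset$, so only the runs of $\pi_Y$ with $Y\in\mathcal Y^\star$ remain. In an ergodic MDP every class covers all states, so these runs cost nothing and the regret is $O(1)$.

In general, after a successful top-up of $Y$ in phase $k$, the next top-up of $Y$ occurs in a phase $k'$ with $n_{k'}>2^k$. So each optimal class has $O(\log^*T)$ successful top-ups up to phase $k(T)$. Its failed top-ups have finite expected number.

With a safe leader, exploitation in phase $k\ge2$ can start outside $Y$ in only two situations. Either the phase contained a top-up, a pilot or a reset, or the previous exploitation step failed to reach $Y$. Pilots, resets and such failures have finite expected number. The total expected cost is therefore $O(\log^*T)$, which proves (ii). ∎

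## Appendix C. Assumptions

### C.1 Hidden tails

A remote atom can move a mean while remaining unobserved, as in Bahadur and Savage (1956). The next lemma iterates this idea inside a given tail class. Fix a learner, a pair $y$, and all the laws of an MDP except the deficit law $\nu$ of one pair.

**Lemma 16.** *Let $\mathcal G$ violate Assumption 3. Let $0<\varepsilon_0\le1$, $c>\varepsilon_0$ and $\varepsilon_j=2^{-j}\varepsilon_0$. Suppose that for every $j$ and every finitely supported $\nu$ with mean $c-\varepsilon_j$, we have $\mathbb E_\nu N_y(T)\ge F_j(T)$ for all large $T$. Then there are $T_j\to\infty$ and a law $\nu\in\mathcal G$ with mean $c$ such that*

$$\mathbb E_\nu N_y(T_j)\ge F_j(T_j)-1\qquad\text{for infinitely many }j.$$

*Proof.* Put $a=c-\varepsilon_0$. For a finite or infinite set $J=\{0=j_0<j_1<\cdots\}$ and numbers $U_j\ge1$, define

$$\nu_J=\delta_a+\sum_i\frac{\varepsilon_{j_i}-\varepsilon_{j_{i+1}}}{U_{j_i}}\big(\delta_{a+U_{j_i}}-\delta_a\big).$$

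The sum runs over the indices $i$ for which $j_{i+1}$ exists. This is a probability law. If $\max J=j$, it has mean $c-\varepsilon_j$ and involves only $U_0,\dots,U_{j-1}$. If $J$ is infinite, it has mean $c$.

We choose increasing sequences $(T_j)$ and $(U_j)$ recursively. First take $T_j$ such that $\mathbb E_{\nu_J}N_y(T_j)\ge F_j(T_j)$ for each of the finitely many $J$ with maximum $j$. Then take $U_j\ge\max(a,T_j^2)$.

Let $J$ be infinite and $j\in J$. The laws $\nu_J$ and $\nu_{J\cap[0,j]}$ are within $T_j^{-2}$ in total variation. The two trajectories can thus be coupled to agree up to time $T_j$ with probability at least $1-1/T_j$. Hence $\mathbb E_{\nu_J}N_y(T_j)\ge F_j(T_j)-1$.

It remains to find an infinite $J$ with $\nu_J\in\mathcal G$. Assumption 3 fails for $\omega(u)=1+\#\{j:a+U_j\le u\}$. So some $\nu^\circ\in\mathcal G$ has $\sum_je_{\nu^\circ}(a+U_j)=\infty$. The set

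$$J=\{0\}\cup\{j:e_{\nu^\circ}(a+U_j)\ge\varepsilon_j\}$$

is then infinite. For $i\ge1$ and $a+U_{j_{i-1}}<u\le a+U_{j_i}$,

$$e_{\nu_J}(u)\le2\varepsilon_{j_i}\le2e_{\nu^\circ}(a+U_{j_i})\le2e_{\nu^\circ}(u).$$

Since $\mathcal G$ is a tail class, $\nu_J\in\mathcal G$. ∎

In the examples below, $\mathcal S=\{0,1\}$, $s_1=0$ and $\mathcal R_x=(-\infty,m_{\max}(x)]$.

### C.2 Proof of Theorem 8(i)

Consider the following MDP, with $0\le\varepsilon\le1/200$.

| State | Action | Reward | $m_{\max}$ | Next state | $\mathcal S_x$ |
|---|---|---|---|---|---|
| 0 | rest | deficit law $\nu$ with mean $1-\varepsilon$ | 1 | 0 | $\{0\}$ |
| 0 | wait | 0 | 0 | 0 | $\{0,1\}$ |
| 0 | go | $-1$ | $-1$ | 1 | $\{1\}$ |
| 1 | back | 0 | 1 | 0 | $\{0\}$ |

Its optimal gain is $\varepsilon$, and

$$\mathcal R=\varepsilon\,\mathbb EN_{\rm wait}+(1+\varepsilon)\,\mathbb EN_{\rm go}+\varepsilon\,\mathbb EN_{\rm back}.\tag{13}$$

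If $\varepsilon=0$, both rest and wait are optimal. The class {go, back} cannot have positive gain, so no confusing MDP exists and $K=0$.

Now let $\varepsilon>0$. In a confusing MDP, wait moves to state 1 with some probability $\lambda$, and back has some mean $u\in(0,1)$, with $\lambda u/(1+\lambda)>\varepsilon$. Therefore

$$\mathrm{KL}_{\rm wait}\ge\lambda>\varepsilon/u,\qquad\mathrm{KL}_{\rm back}\ge\log\frac1{1-u}.$$

The measure $\mu_{\rm wait}=4/(5\varepsilon)$, $\mu_{\rm go}=\mu_{\rm back}=1/8$ is feasible in (3). Indeed, its information is at least $\frac4{5u}+\frac18\log\frac1{1-u}$. For $u\le4/5$ the first term is at least one. For $u>4/5$ the sum exceeds $\frac45+\frac18\log5>1$. Hence $K\le\frac45+\frac{1+2\varepsilon}8\le0.93$.

Suppose a learner attains $K$ on all of $\mathfrak M(\mathcal G)$. It is consistent, because $K$ is finite. By (13),

$$\varepsilon\,\mathbb EN_{\rm wait}(T)\le(0.93+o(1))\log T.$$

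Take the alternative with $\lambda=1.03\varepsilon$ in which back has a Bernoulli$(0.98)$ reward. It is confusing because $1.03(0.98-\varepsilon)>1$. Its divergences are $-\log(1-\lambda)\le1.04\varepsilon$ and $\log50\le4$. By (4),

$$4\,\mathbb EN_{\rm back}(T)\ge(1-1.04\times0.93-o(1))\log T.$$

So for every $\varepsilon\in(0,1/200]$, we have $\mathbb EN_{\rm back}(T)\ge(\log T)/200$ for large $T$.

Apply Lemma 16 with $y={}$back, $c=1$, $\varepsilon_0=1/200$ and $F_j(T)=(\log T)/200$. It gives an MDP in $\mathfrak M(\mathcal G)$ with $\varepsilon=0$, and hence with $K=0$. Since $N_{\rm go}\ge N_{\rm back}$, its regret is at least $(\log T_j)/200-1$ for infinitely many $j$. This is a contradiction. ∎

### C.3 Proof of Theorem 8(ii)

Take $m_{\max}=0$ and $\mathcal S_x=\mathcal S$ for every pair. State 0 has two actions, both with reward $-1$. Action $a$ moves to state 1 with probability $1/4$, and action $b$ does so with probability one. State 1 has a single action, which returns to state 0 and has a deficit law $\nu$ with mean $c\in[3,4]$. This MDP is ergodic, and so are its confusing MDPs.

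Put $H=4(c-1)/5\in[1.6,2.4]$. Then $h=(0,-H)$ and $g^\star=-(1+H/4)$. The only non-optimal pair is $b$, with gap $\Delta_b=3H/4$.

Consider an alternative in which $b$ has mean deficit $v$ and moves to state 1 with probability $q$. It satisfies (8) if and only if $v+qH<1+H/4$. Its divergence is at least $-\log(vq)$, and this value is attainable when $v\le1$. Under the constraint, the supremum of $vq$ is approached as both $v$ and $qH$ tend to $(1+H/4)/2$. At that point $v<1$ and $q<1$. Hence

$$\underline{\mathbf K}_b=\kappa(c):=\log\frac{64H}{(4+H)^2},$$

and $\kappa$ is strictly increasing on $[3,4]$.

Suppose a learner has remainder $O(f)$ on all ergodic MDPs of $\mathfrak M(\mathcal G)$. By (4), for $c<4$,

$$\liminf_T\frac{\mathbb EN_b(T)}{\log T}\ge\frac1{\kappa(c)}>\frac1{\kappa(4)}.$$

Since $f(T)=o(\log T)$, Lemma 16 applies with $y=b$, $c=4$, $\varepsilon_0=1$ and $F_j(T)=(\log T)/\kappa(4)+jf(T)$. It gives an ergodic $\mathbf M\in\mathfrak M(\mathcal G)$ such that

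$$\mathcal R(\mathbf M,T_j)-K(\mathbf M)\log T_j\ge\Delta_b\,jf(T_j)-O(1)$$

for infinitely many $j$. This is a contradiction. ∎

### C.4 Proof of Proposition 9

Each state has two actions with known deterministic transitions. Action *stay* keeps the state and has a Bernoulli$(1/2)$ reward, with $m_{\max}=1$. Action *move* changes the state and has reward $0=m_{\max}$. No confusing MDP exists, so $K=0$. The regret is half the expected number of moves.

Fix a state $s$, and let $E$ be the event that stay is played in $s$ at most $\log T$ times up to time $T$. Let $\mathbf M'$ give this pair a Bernoulli$(2/3)$ reward. Every other pair then loses at least $1/6$ per play. The likelihood ratio of $\mathbf M$ to $\mathbf M'$ is at most $3/2$ per sample of this pair. By consistency on $\mathbf M'$,

$$\mathbb P_{\mathbf M}(E)\le(3/2)^{\log T}\,\mathbb P_{\mathbf M'}(E)\le\sqrt T\,\frac{6\,\mathcal R(\mathbf M',T)}{T-\log T}\longrightarrow0.$$

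If the learner makes no move during $(\log T,T]$, then $E$ holds for one of the two states. So a move occurs in this interval with probability tending to one.

Put $T_1=2$ and $T_{j+1}=\lceil e^{T_j}\rceil$. The intervals $(\log T_j,T_j]$ are disjoint, and $\Omega(\log^*T)$ of them end before time $T$. The expected number of moves is therefore $\Omega(\log^*T)$. ∎
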